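\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cd}{\stackrel{\mathcal{D}}{\longrightarrow}}

\title{A short derivation of the limit distribution of a test of fit based on a characterisation of the uniform distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof of the theorem of Ebner, Liebenberg and Visagie on the limit null distribution of their omnibus test of fit. The original proof invokes the central limit theorem in Hilbert spaces. We instead average a one-dimensional Taylor estimate over a Gaussian direction. This controls the expectations of the functions $\exp(-a\|\cdot-x\|^2)$, and weak convergence follows because their linear span is closed under multiplication. No central limit theorem, continuity theorem for characteristic functions or tightness argument is used. The same proof gives the limit under every fixed alternative, together with an explicit error bound for these expectations.
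\end{abstract}

\section{Introduction}\label{sec:intro}

In this paper, we simplify the asymptotic theory of the goodness-of-fit test proposed by Ebner, Liebenberg and Visagie in \cite{ELV}. Let $U,U_1,U_2,\ldots$ be independent and identically distributed (i.i.d.) random variables with law $\mu$ on $(0,1)$. The hypothesis under test is
\begin{equation*}
H_0:\;U\sim\mathcal{U}(0,1),
\end{equation*}
where $\mathcal{U}(0,1)$ is the uniform distribution. Any simple hypothesis specifying a continuous distribution function is brought into this form by the probability integral transform.

The test rests on a special case of a characterisation in \cite{A}, which can be verified directly. Put
\begin{equation*}
\Psi(t)=\E\big((2U-1)\mathbf{1}\{U\ge t\}\big),\quad 0<t<1.
\end{equation*}
Under $H_0$ we have $\Psi(t)=\int_t^1(2u-1)\dd u=t(1-t)$. Conversely, if this identity holds for all $t$, then the finite signed measures $(2u-1)\mu(\mathrm{d}u)$ and $(2u-1)\dd u$ agree on all intervals $[t,1)$ and are therefore equal. Thus $\mu$ coincides with Lebesgue measure off the point $1/2$, and no mass is left for that point. This gives the following statement, which is Corollary 1.2 in \cite{ELV}.

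\begin{theorem}\label{thm:char}
The hypothesis $H_0$ holds if, and only if, $\Psi(t)=t(1-t)$ for all $t\in(0,1)$.
\end{theorem}

Accordingly, the test rejects $H_0$ for large values of
\begin{equation*}
T_n=\int_0^1\widehat{Z}_n(t)^2\dd t,\quad\text{where}\quad
\widehat{Z}_n(t)=\frac1{\sqrt n}\sum_{j=1}^n\Big[(2U_j-1)\mathbf{1}\{U_j\ge t\}-t(1-t)\Big].
\end{equation*}
The main theorem of \cite{ELV}, Theorem 2.1 therein, states that under $H_0$ the process $\widehat{Z}_n$ converges weakly in $L^2$ to a Gaussian element with an explicit covariance kernel, and that $T_n$ converges in distribution to its squared norm. It is restated as Theorem \ref{thm:main} below.

The proof in \cite{ELV} is an appeal to the central limit theorem in Hilbert spaces, which therefore carries all of the work. This theorem is usually proved by finite-dimensional approximation; see Chapter 17 of \cite{H} and, for a recent concise version, Proposition 4 in \cite{F}. Another route is Lindeberg's replacement method, see \cite{GL}. Below we pass directly from a one-dimensional estimate to weak convergence in $L^2$, using the functions $\exp(-a\|\cdot-x\|^2)$ as test functions.

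The ingredients of our argument are classical. The one-dimensional estimate is the one behind Lyapunov's central limit theorem, and the limit is constructed as a standard Gaussian series. Writing $\exp(-a\|y\|^2)$ as a Gaussian average of complex exponentials is a familiar device, see \cite{S}, which also appears in proofs of the Minlos--Sazonov theorem. That Gaussian kernels determine measures on a Hilbert space is shown in \cite{WD,ZGD}. Our Lemma \ref{lem:crit} is an instance of a known principle on convergence determining algebras, see Theorem 3.4.5 in \cite{EK} as well as \cite{LR}; we prove it in full. Our contribution is the combination of these ideas, which we have not seen used to prove this limit theorem.

Section \ref{sec:simple} contains the proof, both under the null hypothesis and under fixed alternatives. In Section \ref{sec:comp} we compare it with the existing proofs, and Section \ref{sec:concl} points to some questions that it leaves open.

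\section{Testing simple hypotheses}\label{sec:simple}

We work in the real separable Hilbert space $\HH=L^2((0,1),\mathrm{d}t)$, with scalar product $\langle\cdot,\cdot\rangle$, norm $\|\cdot\|$ and a fixed orthonormal basis $e_1,e_2,\ldots$. Weak convergence is denoted by $\cd$. A random element $W$ of $\HH$ is centred Gaussian with covariance kernel $K$ if, for every $f\in\HH$, the variable $\langle W,f\rangle$ is centred normal with variance $\int_0^1\int_0^1K(s,t)f(s)f(t)\dd s\dd t$; variance zero is allowed.

Besides basic integration theory and Parseval's identity, the proof of the main theorem uses two textbook facts. By the Weierstrass theorem, each continuous function on $[0,1]^m$ is a uniform limit of polynomials. By the portmanteau theorem, $V_n\cd V$ if $\liminf_n\PP(V_n\in G)\ge\PP(V\in G)$ for all open sets $G$; see Theorem 2.1 in \cite{B}.

\paragraph{Test functions.}
For $a>0$ and $x\in\HH$, define
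\begin{equation*}
h_{a,x}(y)=\exp\big(-a\|y-x\|^2\big),\quad y\in\HH.
\end{equation*}
Let $V,V_1,V_2,\ldots$ be random elements of $\HH$ such that $\E h(V_n)\to\E h(V)$ for each $h=h_{a,x}$. Completing the square shows that $h_{a,x}h_{b,x'}$ is a constant multiple of $h_{a+b,\,(ax+bx')/(a+b)}$. Hence the convergence also holds when $h$ is a polynomial in finitely many functions $h_{1,x_1},\ldots,h_{1,x_m}$. By the Weierstrass theorem, it holds when $h=\phi(h_{1,x_1},\ldots,h_{1,x_m})$ with $\phi$ continuous on $[0,1]^m$.

By separability, a non-empty open set $G\subset\HH$ is the union of a sequence of open balls, with centres $x_k$ and radii $r_k$, say. The functions
\begin{equation*}
q_m=\min\Big\{1,\;m\sum_{k=1}^m\max\big(h_{1,x_k}-e^{-r_k^2},\,0\big)\Big\}
\end{equation*}
are of the form just considered. The $k$th summand is positive precisely on the $k$th ball, so $q_m\uparrow\mathbf{1}_G$. By monotone convergence,
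\begin{equation*}
\liminf_{n\to\infty}\PP(V_n\in G)\ge\sup_m\lim_{n\to\infty}\E q_m(V_n)=\sup_m\E q_m(V)=\PP(V\in G),
\end{equation*}
which proves the following lemma.

\begin{lemma}\label{lem:crit}
Let $V,V_1,V_2,\ldots$ be random elements of $\HH$. If $\E h_{a,x}(V_n)\to\E h_{a,x}(V)$ for all $a>0$ and $x\in\HH$, then $V_n\cd V$ in $\HH$.
\end{lemma}

\paragraph{The Gaussian limit.}
It costs nothing to let the law $\mu$ of $U$ be arbitrary. Put
\begin{equation*}
Y(t)=(2U-1)\mathbf{1}\{U\ge t\}-\Psi(t)\quad\text{and}\quad W_n=\frac1{\sqrt n}\sum_{j=1}^nY_j,
\end{equation*}
where $Y_j$ is defined like $Y$ with $U_j$ in place of $U$. As a continuous $\HH$-valued function of $U$, the process $Y$ is a random element of $\HH$. It is centred, with covariance kernel
\begin{equation}\label{eq:KW}
K_W(s,t)=\E\big((2U-1)^2\mathbf{1}\{U\ge\max(s,t)\}\big)-\Psi(s)\Psi(t).
\end{equation}
Since $K_W(t,t)\le1$ and $|Y(t)|\le2$, we have $\E\|Y\|^2\le1$ and $\E\|Y\|^3\le2$.

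Take a (finite or countable) orthonormal basis $(\varphi_k)$ of $L^2(\mu)$ and set $g_k(t)=\E\big(Y(t)\varphi_k(U)\big)$. By Fubini's theorem $\langle g_k,f\rangle=\E\big(\langle Y,f\rangle\varphi_k(U)\big)$, so Parseval's identity in $L^2(\mu)$ gives
\begin{equation}\label{eq:pars}
\sum_k\langle g_k,f\rangle^2=\E\langle Y,f\rangle^2=\int_0^1\!\!\int_0^1K_W(s,t)f(s)f(t)\dd s\dd t,\quad f\in\HH.
\end{equation}
Summing over $f=e_1,e_2,\ldots$ yields $\sum_k\|g_k\|^2=\E\|Y\|^2<\infty$. For i.i.d.\ standard normal variables $M_k$, the orthogonal series $W=\sum_kM_kg_k$ therefore converges in mean square in $\HH$. Each $\langle W,f\rangle=\sum_kM_k\langle g_k,f\rangle$ is centred normal with variance \eqref{eq:pars}. Thus $W$ is a centred Gaussian element with covariance kernel $K_W$.

\paragraph{A fixed direction.}
Fix $f\in\HH$. The variables $\eta=\langle Y,f\rangle$ and $\zeta=\langle W,f\rangle$ are centred and have the same variance. The third absolute moment of the standard normal law is $\sqrt{8/\pi}<2$, so $\E|\zeta|^3\le2(\E\eta^2)^{3/2}\le2\E|\eta|^3$. Recall that $|\alpha^n-\beta^n|\le n|\alpha-\beta|$ if $|\alpha|,|\beta|\le1$, and that $|e^{iv}-1-iv+v^2/2|\le|v|^3/6$ for $v\in\R$. Since the $Y_j$ are independent and $\zeta$ is normal, we obtain
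\begin{equation}\label{eq:scalar}
\Big|\E e^{i\langle W_n,f\rangle}-\E e^{i\langle W,f\rangle}\Big|
=\Big|\big(\E e^{i\eta/\sqrt n}\big)^n-\big(\E e^{i\zeta/\sqrt n}\big)^n\Big|
\le\frac{\E|\eta|^3+\E|\zeta|^3}{6\sqrt n}
\le\frac{\E|\langle Y,f\rangle|^3}{2\sqrt n}.
\end{equation}

\paragraph{A random direction.}
Fix $a>0$, $x\in\HH$ and $m\ge1$. Let $\xi=\sqrt{2a}\sum_{k=1}^mN_ke_k$, where the $N_k$ are i.i.d.\ standard normal, and write $\|y\|_m^2=\sum_{k=1}^m\langle y,e_k\rangle^2$. For fixed $y\in\HH$, the variable $\langle y,\xi\rangle$ is centred normal with variance $2a\|y\|_m^2\le2a\|y\|^2$. Hence
\begin{equation}\label{eq:xi}
\E e^{i\langle y,\xi\rangle}=e^{-a\|y\|_m^2}\quad\text{and}\quad\E|\langle y,\xi\rangle|^3\le2(2a)^{3/2}\|y\|^3.
\end{equation}
Multiply the difference on the left of \eqref{eq:scalar} by $e^{-i\langle x,f\rangle}$, which has modulus one, and integrate over $f$ with respect to the law of $\xi$. Fubini's theorem and \eqref{eq:xi} give
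\begin{equation*}
\Big|\E e^{-a\|W_n-x\|_m^2}-\E e^{-a\|W-x\|_m^2}\Big|\le\frac{(2a)^{3/2}\,\E\|Y\|^3}{\sqrt n}\le\frac{6a^{3/2}}{\sqrt n}.
\end{equation*}
The right hand side does not depend on $m$. We let $m\to\infty$ with $n$ fixed, and dominated convergence yields
\begin{equation}\label{eq:bound}
\big|\E h_{a,x}(W_n)-\E h_{a,x}(W)\big|\le\frac{6a^{3/2}}{\sqrt n}.
\end{equation}
Together with Lemma \ref{lem:crit}, this proves the next theorem. It contains Theorem 2.2 of \cite{ELV}, where $\mu$ is assumed to be absolutely continuous.

\begin{theorem}\label{thm:general}
Let $U_1,U_2,\ldots$ be i.i.d.\ with an arbitrary law on $(0,1)$. Then $W_n\cd W$ in $\HH$ as $n\to\infty$, where $W$ is a centred Gaussian element with covariance kernel \eqref{eq:KW}. Moreover, \eqref{eq:bound} holds for all $n\ge1$, $a>0$ and $x\in\HH$.
\end{theorem}

Under $H_0$ we have $\Psi(t)=t(1-t)$, so that $W_n=\widehat{Z}_n$. The expectation in \eqref{eq:KW} is then $\int_r^1(2u-1)^2\dd u=(1-(2r-1)^3)/6$ with $r=\max(s,t)$. This proves part a) of the main theorem. Part b) follows because $T_n=\|\widehat{Z}_n\|^2$ and the norm is continuous.

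\begin{theorem}[Theorem 2.1 of \cite{ELV}]\label{thm:main}
If $U_1,U_2,\ldots$ are i.i.d.\ with law $\mathcal{U}(0,1)$, then the following hold as $n\to\infty$.
\begin{enumerate}
\item[a)] $\widehat{Z}_n\cd Z$ in $\HH$ for a centred Gaussian element $Z$ whose covariance kernel is
\begin{equation*}
K_Z(s,t)=\frac{1-(2\max(s,t)-1)^3}{6}-st(1-s)(1-t),\quad s,t\in(0,1).
\end{equation*}
\item[b)] $T_n\cd\|Z\|^2$.
\end{enumerate}
\end{theorem}

We turn to the behaviour of $T_n$ under a fixed alternative, using the decomposition of \cite{BEH,ELV}. Put $z(t)=\Psi(t)-t(1-t)$ and $\Delta=\|z\|^2$. Since $\widehat{Z}_n=W_n+\sqrt n\,z$,
\begin{equation*}
\sqrt n\Big(\frac{T_n}{n}-\Delta\Big)=2\langle W_n,z\rangle+\frac{\|W_n\|^2}{\sqrt n}.
\end{equation*}
The last term tends to zero in probability because $\E\|W_n\|^2=\E\|Y\|^2\le1$. Theorem \ref{thm:general} and Slutsky's lemma thus give Corollary 2.3 of \cite{ELV}, again without absolute continuity.

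\begin{corollary}\label{cor:alt}
For every law of $U$ on $(0,1)$, as $n\to\infty$,
\begin{equation*}
\sqrt n\Big(\frac{T_n}{n}-\Delta\Big)\cd\mathrm{N}(0,\sigma^2),\quad\text{where}\quad\sigma^2=4\int_0^1\!\!\int_0^1K_W(s,t)z(s)z(t)\dd s\dd t.
\end{equation*}
\end{corollary}

As $z$ is left-continuous, $\Delta=0$ forces $z$ to vanish on all of $(0,1)$, which by Theorem \ref{thm:char} happens only under $H_0$. Under any other law, Corollary \ref{cor:alt} shows that $T_n\to\infty$ in probability, so the test is consistent.

\section{Alternative proofs}\label{sec:comp}

A reference to the central limit theorem in $\HH$ is of course shorter on the page than any proof, so the relevant comparison is with the proofs of that theorem.

The projection proof, as written out in \cite{F}, combines four results: the existence of a Gaussian law with a given trace class covariance, the multivariate central limit theorem, a bound on the discarded coordinates that is uniform in $n$, and a theorem which permits the interchange of the limits in the dimension and in $n$. Other versions replace the last of these by tightness and Prokhorov's theorem. The multivariate central limit theorem is in turn usually derived from an estimate like \eqref{eq:scalar} by means of L\'evy's continuity theorem and the Cram\'er--Wold device. Of this chain, Section \ref{sec:simple} retains only the Gaussian series and the estimate \eqref{eq:scalar}. Everything else is replaced by one integration and Lemma \ref{lem:crit}. In particular, the coordinates beyond the $m$th are never estimated.

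Lindeberg's method, see \cite{GL}, also avoids the continuity theorem and is the closer relative of our proof. It exchanges the summands for Gaussian ones, one at a time, using a third order Taylor expansion on $\HH$. It also needs a proof that functions with bounded Fr\'echet derivatives determine weak convergence, a point that requires care in infinite dimensions; see \cite{BBCP}. In our argument the exchange reduces to $|\alpha^n-\beta^n|\le n|\alpha-\beta|$, the only function expanded is $e^{iv}$, and no smooth cut-off functions on $\HH$ are constructed.

These savings are not due to the boundedness of $Y$. Suppose that $Y$ is any centred random element of $\HH$ with $\E\|Y\|^2<\infty$. The construction of $W$ is unchanged if $Y$ takes the role of $U$. Bound the Taylor remainder by $\min(v^2,|v|^3)$ and put $\rho_n(v)=\min(v^2,|v|^3/\sqrt n)$. The bound in \eqref{eq:scalar} becomes $\E\rho_n(\eta)+\E\rho_n(\zeta)$. Since $\rho_n$ increases with $|v|$, the bound in \eqref{eq:bound} becomes
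\begin{equation*}
\E\rho_n\big(\sqrt{2a}\,N\|Y\|\big)+\E\rho_n\big(\sqrt{2a}\,N\|W\|\big),
\end{equation*}
where $N$ is standard normal and independent of $Y$ and $W$. This tends to zero by dominated convergence, and Lemma \ref{lem:crit} gives the full central limit theorem for i.i.d.\ elements of $\HH$.

\section{Conclusion and Outlook}\label{sec:concl}

We have derived the limit distributions of \cite{ELV}, under the null hypothesis and under fixed alternatives, from the single inequality \eqref{eq:bound}. For $x=0$ this inequality also gives a finite sample statement about the test statistic: under $H_0$,
\begin{equation*}
\big|\E e^{-aT_n}-\E e^{-a\|Z\|^2}\big|\le\frac{6a^{3/2}}{\sqrt n},\quad a>0,\ n\ge1.
\end{equation*}

Two questions lie outside the argument given here. First, the last bound concerns Laplace transforms and is not claimed to be sharp. An explanation of the rapid convergence of the critical values observed in \cite{ELV} calls for the finer methods surveyed in \cite{BGPR}. Second, the factorisation in \eqref{eq:scalar} uses independence, which is lost when parameters are estimated. For the composite hypotheses studied by simulation in \cite{ELV}, one would first have to approximate the process by a sum of independent elements of $\HH$.

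\end{document}
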